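\documentclass[letterpaper,11pt,onecolumn]{article}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\rr}{\mathbb{R}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cK{{\mathcal K}}
\def\cM{{\mathcal M}}
\def\cS{{\mathcal S}}
\def\cZ{{\mathcal Z}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Uniform Thresholds in Set Membership State Estimation with Quantized Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Set membership state estimation is considered for observable single-output linear systems with bounded disturbances, measured through a uniform quantizer whose center and resolution are adapted online. By the data-rate theorem, bounded uncertainty requires at least $M$ quantization levels, where $M$ is the product of the moduli of the unstable eigenvalues. It is shown that equal spacing of the thresholds has a further price, which no adaptation rule can remove. Over systems of order at most $n$ with $M\le\mu$, the worst-case ratio between the necessary number of levels and $M$ equals $\sqrt{\min\{n,1+\ln\mu\}}$, up to absolute constants. The lower bound holds even without disturbances. The dimension-free upper bound is attained by an explicit ellipsoidal filter, which overloads the quantizer on purpose and works with any number of thresholds larger than $1+M\sqrt{2e\ln M}$. The adaptation rule of Casini, Garulli and Vicino is also analyzed. The number of thresholds it needs is bounded in terms of the reduced length of the characteristic polynomial, and is asymptotically optimal when all eigenvalues are unstable and one of them tends to infinity.
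\end{abstract}

\section{Introduction}

The number of bits needed to track an unstable linear system is a classical subject in networked estimation and control \cite{wb97,tm04,nfze07}. Let $M$ be the product of the moduli of the unstable eigenvalues. Then at least $\log_2M$ bits per sample are necessary, and any larger average rate is sufficient if the encoder can store and process past measurements.

Many sensors are much simpler than such an encoder. An analog-to-digital converter compares the current sample with $d$ equally spaced thresholds, and the receiver can tune only its offset and gain. Casini, Garulli and Vicino \cite{cgv} studied this device in the set membership framework. They chose the two parameters so as to minimize the worst-case uncertainty on the current output. For first-order systems, their rule keeps the feasible state set bounded when $d+1>M$, so nothing is lost. For higher orders, their sufficient condition can exceed $M$ by a factor which is exponential in the order.

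This gap might come from the analysis, from the rule, or from the device. In this paper we ask how much of it is due to the device: \emph{how many equally spaced thresholds are needed, if center and resolution are adapted in the best possible way?}

\subsection{Related work}

Recursive estimation with bounded disturbances by means of ellipsoids goes back to \cite{S68}, and online rescaling of a quantizer was used for stabilization in \cite{bl00}. The sufficient condition of \cite[Th.~3]{cgv} amounts to $d+1>\|\alpha\|_1$, where $\alpha$ collects the nonleading coefficients of the characteristic polynomial. The same quantity appears in \cite[Th.~5.1]{sh11} for a modulo quantizer. That work also analyzes an ellipsoidal filter, under conditions which depend on the order and on the coefficients. We are not aware of any lower bound for this problem which exceeds the data-rate bound and holds for all adaptation rules.

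Some tools used here come from other fields. The reduced length of a polynomial was introduced by Dubickas and studied by Schinzel \cite{dub06,sch06}. An equivalent quantity governs Sch\"affer's problem on norms of inverse matrices \cite{sch70,gmp94}. There, Sch\"affer proved an upper bound $\sqrt{en}$, and lower bounds of order $\sqrt n$ were given by Queff\'elec \cite{que93} and by Szehr and Zarouf \cite{sz}. Our main lower bound starts from the test function of \cite{sz}. That function alone deals with quantizers whose cells are never too narrow. The new difficulty is that a rule may use narrow cells at arbitrary times, at the risk of overload.

Potentials which combine several scales have been used for searching a fixed target with comparison queries \cite{lps21}. In particular, the trace of the square root of a matrix is used in \cite{cos26}. Our filter relies on the trace of a small matrix power. Finally, the square root of a logarithm is familiar as the optimal loading factor of a uniform quantizer for a Gaussian source \cite{hn01}. Here it arises with no probabilistic assumption.

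\subsection{Paper contribution}

All results concern observable single-output systems with bounded disturbances and a compact convex initial set. The contributions are the following.
\begin{itemize}
\item[i)] The worst-case ratio between the necessary number of uniform levels and $M$, over systems of order at most $n$ with $M\le\mu$, is $\sqrt{\min\{n,1+\ln\mu\}}$ up to absolute constants (Theorems \ref{th:jordan} and \ref{th:price}). For freely placed thresholds the ratio is bounded (Remark \ref{rem:free}), so the loss is due to equal spacing.
\item[ii)] An explicit ellipsoidal filter keeps the uncertainty bounded whenever $d>1+M\sqrt{2e\ln M}$, whatever the order (Theorem \ref{th:ell}).
\item[iii)] For the rule of \cite{cgv}, $\|\alpha\|_1$ can be replaced by a quantity $\Lambda\le\sqrt{en}\,M$. The new condition is also necessary when $d$ is even, the initial set is symmetric, and the system is reachable from a disturbance with nonzero bound (Theorem \ref{th:eq}).
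\item[iv)] If all eigenvalues are unstable and one of them tends to $+\infty$, the exact asymptotics of the minimum number of thresholds is found, and the rule of \cite{cgv} attains it. As a consequence, the data-rate bound is out of reach already for some second-order systems (Theorem \ref{th:dom}).
\end{itemize}

Sections \ref{sec:prel} and \ref{sec:prob} contain the notation and the problem statement. The rule of \cite{cgv} is analyzed in Section \ref{sec:eq}, and systems with a dominant mode in Section \ref{sec:dom}. The ellipsoidal filter is presented in Section \ref{sec:ell}, while Section \ref{sec:gen} gives the matching lower bound and the main result. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:conc}. The longer proofs are in the appendices.

\section{Definitions and preliminaries}\label{sec:prel}

Sums of sets are Minkowski sums, $\cB_\infty$ is the unit cube, and $\rad(\cdot)$ is the radius of the smallest enclosing Euclidean ball. The first coordinate vector is $e_1$, and $t_+=\max\{t,0\}$. For $X\succ0$, we set $\cE(c,X)=\{x:(x-c)'X^{-1}(x-c)\le1\}$.

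Let $A\in\rr^{n\times n}$ have characteristic polynomial $\chi_A$ and eigenvalues $\lambda_1,\dots,\lambda_n$. We call $A$ \emph{antistable} if $|\lambda_i|>1$ for all $i$. Define
\begin{align}
M(A)&=\prod_{i=1}^n\max\{1,|\lambda_i|\},\\
\Lambda(A)&=\inf\Big\{\sum_{j=1}^L|a_j|:~L\ge n,~a_j\in\rr,~\chi_A\text{ divides }z^L-\sum_{j=1}^La_jz^{L-j}\Big\}.\label{eq:Lambda}
\end{align}
The number $1+\Lambda(A)$ is the \emph{reduced length} of $\chi_A$ \cite{sch06}. If $C$ is a row vector and $(A,C)$ is observable, the divisibility in \eqref{eq:Lambda} is equivalent to
\begin{equation}\label{eq:pred}
CA^L=\sum_{j=1}^La_jCA^{L-j}.
\end{equation}
Thus $\Lambda(A)$ is the infimal $\ell_1$ norm of an exact output predictor. The choice $L=n$ gives $\Lambda(A)\le\|\alpha\|_1$. The following facts are essentially known, and the last one is Sch\"affer's bound \cite{sch70,gmp94}.

\begin{proposition}\label{prop1}
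\begin{itemize}
\item[(i)] $1+\Lambda(\diag(A_1,A_2))\le(1+\Lambda(A_1))(1+\Lambda(A_2))$.
\item[(ii)] If $A$ is antistable and $(A,C)$ is observable, then $\Lambda(A)=\max_{x\in\cK(A)}Cx$, where
$$\cK(A)=\{x:~|CA^{-j}x|\le1\text{ for all }j\ge1\}.$$
\item[(iii)] $\Lambda(A)\le\sqrt{en}\,M(A)$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app:prop1}.
\end{proof}

\section{Problem formulation}\label{sec:prob}

The setting is that of \cite{cgv}. The system is
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Gw(k),\qquad z(k)=Cx(k)+v(k),
\end{equation}
with $x(k)\in\rr^n$, $z(k)\in\rr$ and $(A,C)$ observable. It is known that $\|w(k)\|_\infty\le\delta_w$, $|v(k)|\le\delta_v$, and that $x(0)$ belongs to a nonempty compact convex set $\Xi_0$. At time $k$ the sensor has the $d\ge1$ thresholds
\begin{equation}\label{eq:thr}
\tau_i=\tau_c(k)+\Big(i-\frac{d+1}2\Big)\Delta(k),\qquad i=1,\dots,d,
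\end{equation}
with $\Delta(k)>0$. Let $\tau_0=-\infty$ and $\tau_{d+1}=+\infty$. The sensor returns an index $y(k)=i$ such that $z(k)$ lies in the \emph{cell} $[\tau_i,\tau_{i+1}]$. Cells are taken closed, so that either index may be returned when $z(k)$ equals a threshold. The two unbounded cells are called \emph{outer}, and the quantizer is \emph{overloaded} when one of them is returned.

With $\cM(k)=\{x:\tau_{y(k)}-\delta_v\le Cx\le\tau_{y(k)+1}+\delta_v\}$ and $\Xi(0|-1)=\Xi_0$, the feasible state sets are
\begin{equation}\label{eq:fss}
\Xi(k|k)=\Xi(k|k-1)\cap\cM(k),\qquad\Xi(k+1|k)=A\Xi(k|k)+\delta_wG\cB_\infty .
\end{equation}
The estimation uncertainty is $\rho(k)=\rad(\Xi(k|k))$.

A \emph{rule} assigns $\tau_c(k)$ and $\Delta(k)$ as arbitrary functions of $y(0),\dots,y(k-1)$ and of the problem data. It is \emph{bounding} if $\rho(k)$ is bounded uniformly over $k$ and over all admissible realizations. Let $d^*(A)$ be the smallest $d\ge1$ for which a bounding rule exists for every choice of $G,\delta_w,\delta_v,\Xi_0$. This number depends only on $\chi_A$, because observable single-output pairs with the same characteristic polynomial are similar.

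The data-rate bound reads $d^*(A)+1\ge M(A)$. The object of this paper is the \emph{price of uniform thresholds}
\begin{equation}\label{eq:price}
\Pi(n,\mu)=\sup\Big\{\frac{d^*(A)+1}{M(A)}:~A\text{ has order at most }n,~M(A)\le\mu\Big\}.
\end{equation}

\section{The equalizing rule}\label{sec:eq}

Let $W(k)$ be the length of the interval $C\Xi(k|k-1)$. The rule of \cite{cgv}, called here the \emph{equalizing rule}, puts $\tau_c(k)$ at the midpoint of this interval and takes $\Delta(k)=(W(k)-2\delta_v)/(d+1)$. If this number is not positive, any $\Delta(k)>0$ is used. In both cases, for every $y(k)$,
\begin{equation}\label{eq:len}
\text{length of }C\Xi(k|k)\le\frac{W(k)}{d+1}+2\delta_v,\qquad\text{length of }C\cM(k)\ge\frac{W(k)}{d+1}.
\end{equation}

\begin{theorem}\label{th:eq}
If $d+1>\Lambda(A)$, the equalizing rule is bounding. Conversely, let $(A,G)$ be reachable and $\delta_w>0$. Then the equalizing rule is not bounding in each of the following cases:
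\begin{itemize}
\item[(a)] $d$ is even, $\Xi_0=-\Xi_0$ and $d+1\le\Lambda(A)$;
\item[(b)] $d$ is arbitrary and $d\le\Lambda\big(\frac d{d+1}A\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose a predictor \eqref{eq:pred} with $\sum_j|a_j|<d+1$. Each point of $\Xi(k|k-1)$ ends an admissible trajectory with $x(k-j)\in\Xi(k-j|k-j)$ for $1\le j\le k$. For $k\ge L$, the quantity $Cx(k)-\sum_ja_jCx(k-j)$ is a fixed linear function of the last $L$ disturbances. Hence, by \eqref{eq:len},
$$W(k)\le\sum_{j=1}^L\frac{|a_j|}{d+1}W(k-j)+\text{const},$$
and $W(k)$ is uniformly bounded. By observability, $x(k)$ is a fixed linear function of $Cx(k-n+1),\dots,Cx(k)$ and of the intermediate disturbances. Therefore $\rho(k)$ is uniformly bounded. The converse is proved in Appendix \ref{app:eq}.
\end{proof}

By Proposition \ref{prop1}(iii), the exponential gap mentioned in the Introduction can be reduced to $\sqrt{en}$ without changing the rule. It remains to see whether other rules can do better.

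\section{Systems with a dominant mode}\label{sec:dom}

A rule can obtain narrower cells by covering only part of the feasible output interval. The next result shows that this does not pay when one mode is much faster than the others.

\begin{theorem}\label{th:dom}
Let $A_0$ be antistable and $(A_0,C_0)$ observable. Set $A=\diag(A_0,a)$ and $C=[C_0~~1]$. Then
$$\lim_{a\to+\infty}\frac{d^*(A)}a=1+\Lambda(A_0),$$
and the equalizing rule attains this limit.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{th:eq} and Proposition \ref{prop1}(i). For the lower bound, fix $\eta\in(0,\frac13)$ and $\gamma>1$ such that $A_0/\gamma$ is antistable. Let $\cK=\cK(A_0/\gamma)$ and $L=\Lambda(A_0/\gamma)=\max_{s\in\cK}C_0s$. For $t\ge1$, define the symmetric convex set
$$\cS_t=\{(s,f):~s\in\cK,~|C_0s+f|\le t\}.$$
If $A(s,f)\in\gamma\cS_{\bar t}$, then $A_0s\in\gamma\cK$, which gives $s\in\cK$ and $|C_0s|\le1$. Moreover $|f|\le\gamma(\bar t+L)/a$. Hence, for $t,\bar t\ge1$,
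\begin{equation}\label{eq:incl}
\gamma\cS_{\bar t}\subseteq\Big(1+\frac{\gamma(\bar t+L)}{at}\Big)A\cS_t .
\end{equation}
Let $H=\max_{x\in A\cS_t}Cx$. Taking $C_0s=-L$ and $f=t+L$ shows that $H\ge(1-\eta)a(t+L)$ for large $a$. Here and below, how large $a$ must be does not depend on $t$.

Assume that $d\le(1-3\eta)(1+L)a/\gamma$ and that $\Xi_0$ has nonempty interior. Fix any rule. We choose the outputs so that $\Xi(k|k-1)$ always contains a set $\bar x+\sigma A\cS_t$, with $\sigma>0$ and $t\ge1$. This holds at $k=0$. Put $\bar t=(t+L)/(1+L)$, so that $\max\{1,t/(1+L)\}\le\bar t\le t$.

\emph{Case 1: $\Delta(k)\ge2\sigma\gamma\bar t$.} Select a cell containing $C\bar x$. It includes an interval of half-length $\sigma\gamma\bar t$ centered at $C(\bar x+\xi)$, for some $\xi\in\epsilon\sigma A\cS_t$, where $\epsilon=\gamma\bar t/H=O(1/a)$. By \eqref{eq:incl}, for large $a$ one has $\gamma^{1/2}\cS_{\bar t}\subseteq(1-\epsilon)A\cS_t$. Thus $\Xi(k|k)$ contains $\bar x+\xi+\gamma^{1/2}\sigma\cS_{\bar t}$, and $(\sigma,t)$ is replaced by $(\gamma^{1/2}\sigma,\bar t)$.

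\emph{Case 2: $\Delta(k)<2\sigma\gamma\bar t$.} Then
$$\tau_d-\tau_1\le2\sigma(1-3\eta)a(t+L)\le2\sigma(1-2\eta)H.$$
So an outer cell contains an end segment of $C(\bar x+\sigma A\cS_t)$ of relative length $\eta$. Select this cell. Shrinking $\bar x+\sigma A\cS_t$ by the factor $\eta$ towards a point with that extreme output shows that $\Xi(k|k)$ contains a translate of $\eta\sigma A\cS_t$. For $a\ge L$, \eqref{eq:incl} gives $\cS_{at}\subseteq3A\cS_t$. Thus $(\sigma,t)$ is replaced by $(\eta\sigma/3,at)$.

Pick $\omega\in(0,1)$ with $(1+L)^\omega\le\gamma^{1/4}$, and let $a$ be so large that $\eta a^\omega/3\ge\gamma^{1/4}$. In both cases $\sigma t^\omega$ is multiplied by at least $\gamma^{1/4}$. Since $\rad(\sigma\cS_t)\ge\sigma t\ge\sigma t^\omega$, the rule is not bounding. Therefore $\liminf d^*(A)/a\ge(1-3\eta)(1+L)/\gamma$.

Finally, let $s$ maximize $C_0s$ over $\cK(A_0)$. As $A_0^{-j}$ decays exponentially, $\sup_{j\ge1}\gamma^j|C_0A_0^{-j}s|$ tends to $1$ as $\gamma\downarrow1$. Hence $\liminf_{\gamma\downarrow1}L\ge\Lambda(A_0)$, and it suffices to let $\eta\downarrow0$ and $\gamma\downarrow1$.
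\end{proof}

\begin{example}
For $A=\diag(b,a)$ with $b>1$ fixed, $M(A)=ab$ and $d^*(A)\sim a(b+1)$. Hence the price of uniform thresholds comes arbitrarily close to $2$ already among second-order systems.
\end{example}

\section{Threshold selection based on ellipsoids}\label{sec:ell}

When the order is large compared with $\ln M$, overload becomes useful. Indeed, an output in an outer cell shows that the state is far from the center of the uncertainty set, which reduces the uncertainty in all directions. We need two lemmas. The first is a form of the link between Riccati equations and unstable eigenvalues used in \cite{em01}.

\begin{lemma}\label{lem:normal}
Let $m>M(A)$ and $D=\diag(m,1,\dots,1)$. There are coordinates in which $C=e_1'$ and $\|AD^{-1}\|<1$.
\end{lemma}
\begin{proof}
Write $A=\diag(A_u,A_s)$ and $C=[C_u~C_s]$, where $A_u$, of order $n_u$, has the eigenvalues of modulus at least $1$. For $\gamma\in(0,1)$, the matrix $Q_u=\sum_{j\ge1}\gamma^{2j}(C_uA_u^{-j})'C_uA_u^{-j}$ is positive definite and satisfies $A_u'Q_uA_u=\gamma^2(Q_u+C_u'C_u)$. Taking determinants gives $1+C_uQ_u^{-1}C_u'=M(A)^2\gamma^{-2n_u}$. Fix $\gamma$ so that this is less than $m^2$.

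Let $Q_s-A_s'Q_sA_s=I$ and $Q=\diag(Q_u,tQ_s)$. For large $t$ one has $1+CQ^{-1}C'<m^2$ and
$$Q+C'C-A'QA=\begin{bmatrix}(1-\gamma^2)(Q_u+C_u'C_u)&C_u'C_s\\C_s'C_u&tI+C_s'C_s\end{bmatrix}\succ0 .$$
In coordinates with $Q=I$ and $C=\beta e_1'$, this gives $A'A\prec I+\beta^2e_1e_1'\preceq D^2$. Multiplying the state by $\beta$ yields $C=e_1'$ and leaves $A$ unchanged.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $X\succ0$, $s=e_1'Xe_1$, $0<g\le1\le m$, $0<p<1$ and $D=\diag(m,1,\dots,1)$. Define $X_g=X-(1-g^2)Xe_1e_1'X/s$. Then
\begin{equation}\label{eq:trace}
\tr(DX_gD)^p\le\tr X^p+\big((mg)^{2p}-1\big)s^p .
\end{equation}
\end{lemma}
\begin{proof}
Let $b=Xe_1/s=[1~~\bar b']'$, and let $Y\succ0$ be the Schur complement of $s$ in $X$. Then
\begin{equation}\label{eq:schur}
X=\diag(0,Y)+sbb',\qquad X_g=\diag(0,Y)+g^2sbb' .
\end{equation}
For $u>0$, put $q=m^2g^2$ and $\beta=s\bar b'(uI+Y)^{-1}\bar b\ge0$. The determinant formula for rank-one updates gives
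$$\frac{\det(I+DX_gD/u)}{\det(I+X/u)}=\frac{1+qs/u+g^2\beta}{1+s/u+\beta}\le\frac{1+qs/u}{1+s/u}.$$
The inequality holds because its right-hand side is at least $\min\{1,q\}\ge g^2$. Take logarithms and integrate against $u^{p-1}du$. Since $\int_0^\infty\ln(1+x/u)u^{p-1}du$ equals $x^p$ times a finite positive constant, \eqref{eq:trace} follows.
\end{proof}

Write $M=M(A)$ and assume that
\begin{equation}\label{eq:cond}
d>1+M\sqrt{2e\ln M}.
\end{equation}
Then one can choose $m>M$ and $0<h<1/(m\sqrt e)$ such that $R=(d-1)h>\sqrt{2\ln m}$. Consider the normalized quantizer with thresholds $-R,-R+2h,\dots,R$, and attach to each of its cells a triple
$$(t,g,\kappa)=\begin{cases}(\text{midpoint of the cell},\,h,\,1)&\text{for a bounded cell},\\(\pm R,\,1,\,-R^2)&\text{for the outer cell with endpoint }\pm R.\end{cases}$$
Each triple satisfies
\begin{equation}\label{eq:triple}
\frac{(\zeta-t)^2}{g^2}\le\zeta^2+\kappa\quad\text{for all $\zeta$ in the cell},\qquad\kappa+2\ln(mg)<0 .
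\end{equation}
By the second inequality, one can fix $p\in(0,1)$ so small that
\begin{equation}\label{eq:p}
p\kappa+(mg)^{2p}-1\le0\quad\text{for all cells}.
\end{equation}

We work in the coordinates of Lemma \ref{lem:normal} and take $\theta\in(0,1)$ with $\|AD^{-1}\|\le\theta$. The vector $\tilde x(k)=x(k)+e_1v(k)$ satisfies $z(k)=e_1'\tilde x(k)$ and $\|\tilde x(k+1)-A\tilde x(k)\|\le\delta$, for a known $\delta>0$. The \emph{ellipsoidal rule} starts from any ellipsoid $\cE(c(0),X(0))$ containing all possible values of $\tilde x(0)$. At time $k$, with $c=c(k)$ and $X=X(k)$, it computes
$$s=e_1'Xe_1,\qquad\nu=s^{-p}\tr X^p,\qquad\sigma=\sqrt{s/\nu},$$
and selects
\begin{equation}\label{eq:rule}
\tau_c(k)=e_1'c,\qquad\Delta(k)=2h\sigma .
\end{equation}
Then, using the triple of the cell $y(k)$, it sets
\begin{align}
\hat c&=c+t\sigma Xe_1/s,&\hat X&=e^{\kappa/\nu}X_g,\label{eq:corr}\\
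c(k+1)&=A\hat c,&X(k+1)&=\frac1\theta A\hat XA'+\frac{\delta^2}{1-\theta}I .\label{eq:time}
\end{align}
The number $\nu$ acts as an effective dimension. The thresholds span $R/\sqrt\nu$ times the output interval of the ellipsoid, and hence only a small part of it when $\nu$ is large.

\begin{theorem}\label{th:ell}
If \eqref{eq:cond} holds, the ellipsoidal rule is bounding. More precisely, for every admissible realization and every $k$, one has $\tilde x(k)\in\cE(c(k),X(k))$ and
\begin{equation}\label{eq:lyap}
\tr X(k+1)^p\le\theta^p\tr X(k)^p+n\Big(\frac{\delta^2}{1-\theta}\Big)^p .
\end{equation}
\end{theorem}
\begin{proof}
Let $\tilde x(k)\in\cE(c,X)$ and $\zeta=(z(k)-e_1'c)/\sigma$. By \eqref{eq:rule}, $\zeta$ lies in cell $y(k)$ of the normalized quantizer. With the notation of \eqref{eq:schur}, write $\tilde x(k)-c=\sigma\zeta b+[0~~\xi']'$. Membership in $\cE(c,X)$ means that $\zeta^2/\nu+\xi'Y^{-1}\xi\le1$. Hence, by \eqref{eq:triple},
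$$(\tilde x(k)-\hat c)'X_g^{-1}(\tilde x(k)-\hat c)=\frac{(\zeta-t)^2}{g^2\nu}+\xi'Y^{-1}\xi\le1+\frac\kappa\nu\le e^{\kappa/\nu},$$
that is, $\tilde x(k)\in\cE(\hat c,\hat X)$. For every vector $u$, the Cauchy--Schwarz inequality gives $(u'A\hat XA'u)^{1/2}+\delta\|u\|\le(u'X(k+1)u)^{1/2}$. Comparing support functions yields $\tilde x(k+1)\in\cE(c(k+1),X(k+1))$.

By Lemma \ref{lem:trace}, the definition of $\nu$ and \eqref{eq:p},
$$\tr(D\hat XD)^p\le e^{p\kappa/\nu}\Big(1+\frac{(mg)^{2p}-1}\nu\Big)\tr X^p\le\tr X^p .$$
The ordered eigenvalues of $A\hat XA'$ are at most $\theta^2$ times those of $D\hat XD$. Together with $(x+y)^p\le x^p+y^p$, this gives \eqref{eq:lyap}. So $X(k)$ is uniformly bounded, and the same is true of $\rho(k)$.
\end{proof}

\begin{remark}\label{rem:free}
The proof uses the cells only through \eqref{eq:triple} and $0<g\le1$, so it also applies to unequally spaced thresholds. Take $m=1.01M$ and $R=\lfloor\sqrt{2\ln m}\rfloor+1$, and keep the outer triples. For $i=0,\dots,R-1$, divide each of the intervals $\pm[i,i+1]$ into $n_i=\lfloor\frac m2e^{(1-i^2)/2}\rfloor+1$ equal cells, with $t$ the midpoint, $g=1/(2n_i)$ and $\kappa=1-i^2$. Then \eqref{eq:triple} holds. Since $\sum_{i\ge0}e^{(1-i^2)/2}<2.9$ and $R\le m+1$, the number of cells is at most $2+2R+2.9m\le9M$. Thus, if the constraint \eqref{eq:thr} is dropped, the ratio in \eqref{eq:price} is at most $9$.
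\end{remark}

\section{General case}\label{sec:gen}

Theorems \ref{th:eq} and \ref{th:ell} exceed the data-rate bound by factors of order $\sqrt n$ and $\sqrt{\ln M}$. One family of systems shows that neither factor can be avoided.

\begin{theorem}\label{th:jordan}
Let $\chi_A(z)=(z-\lambda)^n$ with $2^{10}<\lambda\le n$, and let $\Xi_0$ have nonempty interior. Assume that
\begin{equation}\label{eq:low}
d\le\frac1{100}\sqrt{\frac n\lambda}\;M(A).
\end{equation}
Then, for all $\delta_w,\delta_v\ge0$ and for every rule, there is $x(0)\in\Xi_0$ such that $\rho(k)$ diverges exponentially along the trajectory with $w\equiv0$ and $v\equiv0$. The output of this trajectory never equals a threshold.
\end{theorem}
\begin{proof}
See Appendix \ref{app:jordan}.
\end{proof}

The proof moves a nominal trajectory away from the thresholds at each step. If the cells are wide, a small move is enough. If they are narrow, equal spacing confines all the thresholds to a short interval, and a large move reaches an outer cell. A large move disturbs the past outputs. However, it also leaves the current output almost unconstrained, and this freedom halves the effect of the next moves. The large moves therefore contribute a geometric series, whatever their pattern in time.

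\begin{theorem}\label{th:price}
For all $n\ge1$ and $\mu\ge1$,
$$10^{-4}\sqrt{\min\{n,1+\ln\mu\}}\le\Pi(n,\mu)\le4\sqrt{\min\{n,1+\ln\mu\}} .$$
\end{theorem}
\begin{proof}
Theorem \ref{th:eq} and Proposition \ref{prop1}(iii) give $d^*(A)+1\le\sqrt{en}\,M+1\le4\sqrt n\,M$. Theorem \ref{th:ell} gives
$$\frac{d^*(A)+1}M\le3+\sqrt{2e\ln\mu}\le\sqrt{9+2e}\,\sqrt{1+\ln\mu}\le4\sqrt{1+\ln\mu}.$$

For the lower bound, let $N=\min\{n,1+\ln\mu\}$. Since $\Pi\ge1$, we may assume $N>10^8$. Take $\lambda=e^7>2^{10}$ and $\bar n=\min\{n,\lfloor\frac17\ln\mu\rfloor\}$, so that $\bar n\ge N/8>\lambda$ and $\lambda^{\bar n}\le\mu$. Theorem \ref{th:jordan}, applied to $(z-\lambda)^{\bar n}$, yields $\Pi(n,\mu)\ge\frac1{100}\sqrt{N/(8e^7)}\ge10^{-4}\sqrt N$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A double eigenvalue}

Let $\chi_A(z)=(z-a)^2$ with $a>1$, as in \cite[Example~3]{cgv}. For each $L$, problem \eqref{eq:Lambda} has two equality constraints, so some optimal predictor uses only two lags $i<j$. Its norm is $(ja^i+ia^j)/(j-i)$, which decreases when both lags are reduced by one. Therefore
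$$\Lambda(A)=\min_{j\ge2}\frac{ja+a^j}{j-1}.$$
The term $j=2$ is $\|\alpha\|_1=a^2+2a$. As the numerator is convex in $j$, this term is minimal exactly when it does not exceed the next one, that is, when $a\ge1+\sqrt2$. Table \ref{tab} compares the two sufficient conditions. It agrees with the numerical finding in \cite{cgv} that the bound given there becomes tight at about $a=2.3$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$a$&1.2&1.5&2&2.2&2.3&3\\
\hline
smallest $d$ with $d+1>\|\alpha\|_1$&3&5&8&9&9&15\\
smallest $d$ with $d+1>\Lambda(A)$&1&3&7&8&9&15\\
\hline
\end{tabular}
\caption{Sufficient numbers of thresholds for the equalizing rule.}\label{tab}
\end{table}

\subsection{Many weakly unstable modes}

This example uses Montgomery's power sums, as Queff\'elec did for Sch\"affer's problem \cite{mon94,que93}. Let $q$ be an odd prime, $\psi$ a multiplicative character modulo $q$ of order $q-1$, and $\zeta_j=\psi(j)e^{2\pi\mathrm ij/q}$ for $j=1,\dots,q-1$. The evaluation of Gauss sums gives $|\sum_j\zeta_j^\ell|\le\sqrt q$ for $1\le\ell<q(q-1)$.

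Consider a system of order $n=2(q-1)$ with eigenvalues $1.1^{1/n}\zeta_j^{\pm1}$, so that $M(A)=1.1$. Every predictor satisfies $1=\sum_\ell a_\ell1.1^{-\ell/n}\zeta_j^\ell$ for each $j$. Summing over $j$ gives
$$q-1\le\max\{\sqrt q,\,(q-1)1.1^{-q/2}\}\sum_\ell|a_\ell| .$$
Hence $\Lambda(A)\ge(q-1)/\sqrt q$ for large $q$. With $G=I$, $\delta_w>0$ and $\Xi_0=-\Xi_0$, the equalizing rule then fails for every even $d\le\sqrt q-2$. On the other hand, the right-hand side of \eqref{eq:cond} is about $1.79$. The ellipsoidal rule therefore succeeds with two thresholds, for every $q$.

\section{Conclusions}\label{sec:conc}

Uniform adaptive quantizers do not attain the data-rate bound in general, and their worst-case loss has been determined up to absolute constants. Covering the whole feasible output interval is asymptotically optimal for antistable systems with a dominant mode. For high-order systems, deliberate overload removes the dependence on the order.

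Several points remain open. The two constants in Theorem \ref{th:price} are far apart, and no formula has been given for $d^*(A)$ of a general system. For odd $d$, the necessary and the sufficient conditions of Theorem \ref{th:eq} need not coincide. Moreover, the error bound implied by \eqref{eq:lyap} deteriorates when $p$ is small, so the accuracy attainable with few thresholds deserves a separate study.

\appendix
\section{Proof of Proposition \ref{prop1}}\label{app:prop1}

Item (i) holds because the $\ell_1$ norm of polynomial coefficients is submultiplicative.

In (ii), $\cK(A)$ is bounded by observability. Since $CA^{-j}\to0$, it is defined by its first $L$ constraints for all large $L$. Linear programming duality gives
$$\max_{x\in\cK(A)}Cx=\min\Big\{\sum_{j=1}^L|a_j|:~C=\sum_{j=1}^La_jCA^{-j}\Big\},$$
and the claim follows from \eqref{eq:pred}.

For (iii), rescaling a predictor shows that $\Lambda(A)\le\Lambda(tA)$ for $t>1$. By continuity of $M$, we may therefore exclude eigenvalues on the unit circle. If $A_s$ is asymptotically stable, the remainder of $z^L$ modulo $\chi_{A_s}$ tends to zero, so $\Lambda(A_s)=0$. By (i), we may thus assume that $A$ is antistable, and realize $\chi_A$ by an observable pair. The case $n=1$ is immediate.

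Let $n\ge2$. Choose coordinates in which the unit ball has minimum volume among the centered ellipsoids containing $\cK(A)$, and $C=\beta e_1'$ with $\beta>0$. By (ii), $\Lambda(A)\le\beta$. The set $A^{-1}\cK(A)=\cK(A)\cap\{|Cx|\le1\}$ lies in the ellipsoid
$$\frac1n\beta^2x_1^2+\frac{n-1}n(x_2^2+\dots+x_n^2)\le1,$$
whose volume is at most $\sqrt{en}/\beta$ times that of the unit ball. The image of this ellipsoid under $A$ contains $\cK(A)$. Minimality gives $M(A)\sqrt{en}/\beta\ge1$.

\section{Proof of the converse in Theorem \ref{th:eq}}\label{app:eq}

\begin{lemma}\label{lem:div}
Let $(A,C)$ be observable, $(A,G)$ reachable, $\delta_w>0$ and $0<N\le\Lambda(A)$. Define $\cS_0=\{0\}$, $h_k=\max_{x\in\cS_k}Cx$ and
$$\cS_{k+1}=A\{x\in\cS_k:~|Cx|\le h_k/N\}+\delta_wG\cB_\infty .$$
Then the sequence $h_k$ is unbounded.
\end{lemma}
\begin{proof}
The number $h_k$ is the maximum of $Cx(k)$ over the trajectories with $x(0)=0$, admissible disturbances, and $|Cx(k-j)|\le h_{k-j}/N$ for $1\le j\le k$. For any $a_1,\dots,a_k$, such trajectories satisfy
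$$Cx(k)-\sum_{j=1}^ka_jCx(k-j)=\sum_{i=0}^{k-1}\varphi_iGw(k-1-i),\qquad\varphi_i=CA^i-\sum_{j=1}^ia_jCA^{i-j}.$$
By linear programming duality there are $a_j$, depending on $k$, such that
\begin{equation}\label{eq:dual}
h_k=\frac1N\sum_{j=1}^k|a_j|h_{k-j}+\delta_w\sum_{i=0}^{k-1}\|\varphi_iG\|_1 .
\end{equation}
Let $i_0<n$ be the first index with $CA^{i_0}G\ne0$, which exists by reachability. Then $\varphi_{i_0}G=CA^{i_0}G$. So, for $k\ge n$, the last term of \eqref{eq:dual} is at least $c_0=\delta_w\|CA^{i_0}G\|_1>0$. In particular $h_k\ge c_0$.

Suppose that $h_k$ is bounded. Then \eqref{eq:dual} gives $\sum_{1\le j\le k/2}(|a_j|+\|\varphi_jG\|_1)=O(1)$ as $k\to\infty$. Hence there is $i\in[n,k/2-n]$ such that the terms with $j=i,\dots,i+n-1$ are all $O(1/k)$. For $0\le t<n$,
$$\varphi_iA^tG=\varphi_{i+t}G+\sum_{j=1}^ta_{i+j}CA^{t-j}G=O(1/k).$$
Reachability implies $\varphi_i=O(1/k)$. By observability, $\varphi_i=\sum_{t<n}b_tCA^t$ with $b_t=O(1/k)$. Substituting this in the definition of $\varphi_i$ produces a predictor \eqref{eq:pred} with $L=i$. Thus $\sum_{j\le i}|a_j|\ge\Lambda(A)-O(1/k)$. With $\underline h=\liminf h_k$, equation \eqref{eq:dual} yields $\underline h\ge\Lambda(A)\underline h/N+c_0>\underline h$, a contradiction.
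\end{proof}

In case (a), let the system be at rest, with $x(0)=0$, $w\equiv0$ and $v\equiv0$. By induction, all feasible sets are symmetric, $\tau_c(k)=0$ and $y(k)=d/2$. By \eqref{eq:len}, $\Xi(k|k-1)$ contains the set $\cS_k$ of Lemma \ref{lem:div} with $N=d+1$.

In case (b), let $\epsilon=d/(d+1)$, and define $\cS_k$ as in Lemma \ref{lem:div} with the matrix $\epsilon A$ and $N=d$. Suppose that $\Xi(k|k-1)\supseteq\bar x+\cS_k$, as is true for $k=0$. Select a cell containing $C\bar x$. By \eqref{eq:len}, $C\cM(k)$ includes an interval of half-length $h_k/(d+1)$ centered at $C(\bar x+\xi)$, for some $\xi\in(1-\epsilon)\cS_k$. Hence
$$\Xi(k|k)\supseteq\bar x+\xi+\epsilon\{x\in\cS_k:~|Cx|\le h_k/d\},$$
and $\Xi(k+1|k)$ contains a translate of $\cS_{k+1}$.

In both cases the radius of $\Xi(k+1|k)$ is unbounded, and by \eqref{eq:fss} so is $\rho(k)$.

\section{Proof of Theorem \ref{th:jordan}}\label{app:jordan}

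We first construct the sequences by which the nominal trajectory is moved. In the next two lemmas,
$$0<r\le2^{-10},\qquad n\ge1/r,\qquad K=\lceil0.26n\rceil,\qquad\epsilon=\frac{11\,r^n}{\sqrt{nr}} .$$
The first lemma truncates the test function of \cite{sz}, in order to obtain exact zeros.

\begin{lemma}\label{lem:base}
There is a real polynomial $P$ of degree less than $n$ such that $P(0)=1$, $P(1)=\dots=P(3K)=0$, and, for integer $\ell$,
\begin{align}
r^\ell|P(\ell)|&\le\epsilon\,2^{-(\ell-4K)_+}&&(\ell\ge1),\label{eq:P1}\\
|P'(\ell)|&\le(\ell-1)!\Big(\frac2{n(1-2r)}\Big)^\ell&&(1\le\ell\le K).\label{eq:P2}
\end{align}
Here $P'$ is the derivative of $P$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $q(\zeta)=\sum_{i=0}^{n-3K-3}\binom ni(-r)^i\zeta^{n-i}$, which is a truncation of $(\zeta-r)^n$. Write
$$(1-\zeta^{-2})q(\zeta)=\sum_{i=0}^{n-3K-1}g_i\zeta^{n-i},\qquad F(\zeta)=\frac{(1-\zeta^{-2})q(\zeta)}{(1-r\zeta)^n}=\sum_{\ell\ge0}F_\ell\zeta^\ell .$$
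Then $g_0=1$. Also $|g_i|\le n^i/i!$, because for $1\le i\le n/2$ the two contributions to $g_i$ are at most $rn^i/i!$ and $(i/n)^2n^i/i!$ in modulus. Define
$$P(x)=\sum_{i=0}^{n-3K-1}\frac{g_ir^i}{(n-1)!}\prod_{j=1-i}^{n-1-i}(j-x).$$
Every product vanishes at $1,\dots,3K$, and those with $i\ge1$ vanish at $0$. Thus $P$ has the required values at $0,\dots,3K$. For $\ell\ge1$, the coefficient of $\zeta^\ell$ in $\zeta^{n-i}(1-r\zeta)^{-n}$ is $r^{\ell-n+i}\binom{\ell+i-1}{n-1}$. Hence $F_\ell=(-1)^{n-1}r^{\ell-n}P(\ell)$, and \eqref{eq:P1} is equivalent to
\begin{equation}\label{eq:F}
|F_\ell|\le11(nr)^{-1/2}\,2^{-(\ell-4K)_+}.
\end{equation}

\emph{Proof of \eqref{eq:F} for $\ell\le4K$.} Let $b(\zeta)=(\zeta-r)/(1-r\zeta)$. The terms omitted from $(\zeta-r)^n$ have $i\ge n-3K-2\ge n/5$. So, on the unit circle,
$$|F-(1-\zeta^{-2})b^n|\le2\cdot2^nr^{n/5}(1-r)^{-n}\le2\cdot1.9^{-n}\le n^{-1/2}\le\tfrac1{32}(nr)^{-1/2}.$$
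Write $b(e^{\mathrm it})=e^{\mathrm i\phi(t)}$. Then
$$\phi'(t)=\frac{1-r^2}{1-2r\cos t+r^2},\qquad|\phi''(t)|\ge\frac{2r(1-r^2)}{(1+r)^4}|\sin t|\ge r|\sin t| .$$
The $\ell$-th Fourier coefficient of $(1-\zeta^{-2})b^n$ has modulus
$$\frac1\pi\Big|\int_{-\pi}^\pi\sin t\;e^{\mathrm i(n\phi(t)-(\ell+1)t)}dt\Big| .$$
Van der Corput's lemma \cite[Ch.~VIII, Prop.~2]{stein} states that $|\int_Ie^{\mathrm if}|\le8\omega^{-1/2}$ for a smooth real $f$ with $|f''|\ge\omega$ on the interval $I$. On $[0,\pi]$, write $\sin t$ as the integral over $u\in(0,1)$ of the indicator function of the interval $\{t:\sin t>u\}$. This bounds the integral over $[0,\pi]$ by $\int_0^18(nru)^{-1/2}du=16(nr)^{-1/2}$. The same bound holds on $[-\pi,0]$. Since $32/\pi+1/32<11$, the claim follows.

\emph{Proof of \eqref{eq:F} for $\ell>4K$.} On $|\zeta|=4$ one has $|F|\le2(4+r)^n(1-4r)^{-n}\le2\cdot4^n\cdot1.005^n$. As $4K\ge1.04n$, Cauchy's estimate gives
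$$|F_\ell|\le2\,(1.005\cdot4^{-0.04})^n\,4^{-(\ell-4K)}\le2\cdot0.96^n\,2^{-(\ell-4K)}\le n^{-1/2}\,2^{-(\ell-4K)} .$$

\emph{Proof of \eqref{eq:P2}.} For $1\le\ell\le K$, differentiating each product at its zero $\ell$ gives
$$|P'(\ell)|\le\sum_{i=0}^{n-3K-1}\frac{(nr)^i}{i!}\,\frac{(\ell+i-1)!\,(n-1-\ell-i)!}{(n-1)!}.$$
Since $n-\ell-i\ge2K+1\ge n/2$, one has $(n-1-\ell-i)!/(n-1)!\le(2/n)^{\ell+i}$. It remains to use $\sum_{i\ge0}(2r)^i(\ell+i-1)!/i!=(\ell-1)!\,(1-2r)^{-\ell}$.
\end{proof}

The second lemma shows that giving up a zero at a recent lag halves the bound at all distant lags.

\begin{lemma}\label{lem:test}
For every $S\subseteq\{1,\dots,K\}$ there is a real polynomial $P_S$ of degree less than $n$ such that $u_S(\ell)=r^\ell P_S(\ell)$ satisfies $u_S(0)=1$ and
\begin{equation}\label{eq:uS}
|u_S(\ell)|\le\begin{cases}0&\text{if }\ell\in\{1,\dots,3K\}\setminus S,\\(2r)^\ell&\text{if }\ell\in S,\\\epsilon\,2^{-|S|-(\ell-4K)_+}&\text{if }\ell>3K.\end{cases}
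\end{equation}
\end{lemma}
\begin{proof}
Take $P_S(x)=P(x)\prod_{t\in S}t/(t-x)$, which is a polynomial because $P$ vanishes on $S$. The value at $0$ and the first case are clear. If $\ell>3K$, each factor $t/(t-\ell)$ has modulus at most $1/2$, so the third case follows from \eqref{eq:P1}. If $\ell\in S$, then
$$|P_S(\ell)|=\ell\,|P'(\ell)|\prod_{t\in S\setminus\{\ell\}}\frac t{|t-\ell|}.$$
The factors with $t>\ell$ have product at most $\prod_{t=\ell+1}^Kt/(t-\ell)=\binom K\ell\le K^\ell/\ell!$. If there are $i$ factors with $t<\ell$, their product is at most $\prod_{j=1}^i(\ell-j)/j=\binom{\ell-1}i\le2^\ell$. By \eqref{eq:P2},
$$|P_S(\ell)|\le\Big(\frac{4K}{n(1-2r)}\Big)^\ell\le2^\ell,$$
which proves the second case.
\end{proof}

We can now prove Theorem \ref{th:jordan}.

\emph{Normalization.} By \eqref{eq:low} and $M(A)=\lambda^n$, one can choose $r\in(1/\lambda,2^{-10}]$ so close to $1/\lambda$ that $8\epsilon d\le1$. Note that $n\ge1/r$ and $\epsilon(K+1)\le1/16$. Put $\gamma=r\lambda>1$, and divide the output and the thresholds at time $k$ by $\gamma^k$. The thresholds remain equally spaced. The rescaled noise-free outputs $j\mapsto\gamma^{-j}CA^jx$, $j\in\mathbb Z$, form an $n$-dimensional space $\cZ$. It consists of all sequences $r^{-j}Q(j)$, with $Q$ a polynomial of degree less than $n$. In particular, $u_S(k-\cdot)\in\cZ$ for all $S$ and $k$.

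Let $z_{-1}\in\cZ$ correspond to an interior point of $\Xi_0$. The values at $j=-n,\dots,-1$ determine the initial state linearly. So there is $\beta>0$ such that every element of $\cZ$ within $\beta$ of $z_{-1}$ at these times has its initial state in $\Xi_0$. Set $\Gamma=\beta/(4\epsilon)$, so that $\beta\le\Gamma/4$.

\emph{Choice of the outputs.} Suppose that $z_{k-1}\in\cZ$ and $y(0),\dots,y(k-1)$ have been chosen. The rule then fixes the thresholds at time $k$. Call $k$ \emph{narrow} if their rescaled spacing is less than $2\beta$, and \emph{wide} otherwise. Negative times are not narrow. Let $S_k=\{t\in\{1,\dots,K\}:k-t\text{ is narrow}\}$ and
$$z_k=z_{k-1}+c_k\,u_{S_k}(k-\cdot),$$
so that $z_k(k)=z_{k-1}(k)+c_k$. The number $c_k$ is chosen as follows.
\begin{itemize}
\item If $k$ is wide, take $|c_k|\le\beta$ such that $z_k(k)$ is at distance at least $\beta$ from all thresholds.
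\item If $k$ is narrow, the thresholds lie in an interval of length at most $2\beta d=8\epsilon d\Gamma\le\Gamma$. Take $|c_k|\le\Gamma$ such that $z_k(k)$ is at distance at least $\Gamma/2$ from this interval.
\end{itemize}
Let $y(k)$ be the index of the cell containing $z_k(k)$.

\emph{Later moves preserve earlier outputs.} For $j\in\mathbb Z$, consider
$$E_j=\sum_{k>j,\;k\ge0}|c_k|\,|u_{S_k}(k-j)| .$$
We split this sum into three parts and use \eqref{eq:uS}.

The terms with $k\le j+3K$ vanish unless $j$ is narrow. In that case their sum is at most $\Gamma\sum_{\ell\ge1}(2r)^\ell\le\Gamma/4$.

The wide times $k>j+3K$ contribute at most $\beta\epsilon(K+1)\le\beta/4$.

Finally, let $k$ be the $i$-th narrow time larger than $j+3K$. Of the $i-1$ earlier ones, at most $|S_k|$ lie in $[k-K,k)$, and at most $(k-j-4K)_+$ lie in $(j+3K,k-K)$. Thus the term of index $k$ is at most $\Gamma\epsilon2^{-(i-1)}$, and these terms add up to at most $2\Gamma\epsilon=\beta/2$.

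Summing the three parts,
\begin{equation}\label{eq:E}
E_j<\Gamma/2\quad\text{if $j$ is narrow},\qquad E_j<\beta\quad\text{otherwise}.
\end{equation}

\emph{Conclusion.} By \eqref{eq:E} for $j=-n,\dots,-1$, the sequences $z_k$ converge to some $z_\infty\in\cZ$ whose initial state $x(0)$ lies in $\Xi_0$. By \eqref{eq:E} for $j\ge0$, each $z_\infty(j)$ lies in the interior of the cell $y(j)$. So this initial state produces exactly the chosen outputs.

The derivation of \eqref{eq:E} used only the bounds on the coefficients and the definition of the sets $S_k$. It remains valid if the construction stops at time $k$, this time is declared narrow, and $c_k=\pm\Gamma$. Hence both sequences $z_{k-1}\pm\Gamma u_{S_k}(k-\cdot)$ are compatible with $\Xi_0$ and with $y(0),\dots,y(k-1)$. For $k\ge1$, they give two points of $\Xi(k-1|k-1)$ at which the values of $CAx$ differ by $2\Gamma\gamma^k$. Therefore $\rho(k-1)\ge\Gamma\gamma^k/\|CA\|$, which completes the proof.

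\end{document}
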